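# Nearly optimal compressed sensing with the Slepian functions of a slightly perforated interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform bound which governs sparse recovery in a basis of Slepian functions of large bandwidth $c$, when both the preconditioner and the observation set may be chosen. We delete $\lceil 4c\rceil$ intervals from $[-1,1]$, of total length smaller than any power of $1/c$. Every expansion which is $s$-sparse in the first $N$ Slepian functions of the remaining set, $2c/\pi\le N\le c^2$, can then be recovered by $\ell^1$ minimization from $s\,e^{O(\sqrt{\log c})}$ random samples. We also determine how much must be deleted. If the deleted measure is at most $e^{-r}$, $1\le r\le c/100$, the best squared uniform bound has order $r^{1/3}/\log(c/r)$, up to an additive term $e^{O(\sqrt{\log c})}$. The construction rests on a multiscale Toeplitz matrix whose approximate eigenvectors all have small $\ell^1$ norm.

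*Key words:* Slepian functions, doubly orthogonal sequences, compressed sensing, preconditioning, Toeplitz matrices, turning points.

## 1 Introduction

The standard guarantee for recovering an $s$-sparse combination of $N$ orthonormal functions from random samples asks for about $K^2s\log^4N$ points, where $K$ bounds the system uniformly [8]. Rauhut and Ward [14] showed that $K$ can be lowered by changing the sampling density and compensating with a diagonal preconditioner.

Gosse [9] brought this method to the Prolate Spheroidal Wave Functions (PSWF) of bandwidth $c$. He obtained $K^2=O(c)$ for roughly $2c/\pi$ functions, and $K^2=O(c^2)$ for a wider preconditioned family. In order of magnitude, these bounds require at least as many samples as there are unknowns. His Remark 2 proposes to extend the analysis to the doubly orthogonal sequences of finite unions of intervals. We ask how small $K$ can be made in that setting.

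Let $\varphi_k^A$ be the Slepian functions of $A\subset[-1,1]$, orthonormal in $L^2(A)$. Sampling with density $\varrho$ replaces them by $\varphi_k^A/\sqrt\varrho$. The least value of $K^2$ over all $\varrho$ is

$$\kappa_N(A)=\int_A\max_{k<N}\varphi_k^A(t)^2\,dt ,$$

attained when $\varrho$ is proportional to the integrand (see [10]). For large $c$, $2c/\pi\le N\le c^2$ and $1\le r\le c/100$, we prove that

$$\frac{r^{1/3}}{C\log(c/r)}\ \le\ \inf_{|[-1,1]\setminus A|\le e^{-r}}\kappa_N(A)\ \le\ \frac{C\,r^{1/3}}{\log(c/r)}+e^{C\sqrt{\log c}} . \tag{1}$$

For the interval itself, no preconditioner can therefore bring $K^2$ below $c^{1/3}/C$. On the other hand, $K^2=c^{o(1)}$ is attainable exactly when the allowed deletion is $e^{-r}$ with $r=c^{o(1)}$. Then $s\,c^{o(1)}$ samples suffice, which is optimal up to the factor $c^{o(1)}$. Sparsity always refers to the Slepian basis of $A$.

The lower bound comes from moving turning points. Burq, Dyatlov, Ward and Zworski [5] identified this obstruction to preconditioning for spherical harmonics. For PSWF of index beyond $2c/\pi$, which have no turning point in $(-1,1)$, good pointwise bounds are due to Bonami and Karoui [3,4]; see also Osipov [13]. Davenport and Wakin [7] use discrete Slepian dictionaries with general random measurement matrices. Karnik et al. [12] approximate the projection onto the leading discrete Slepian functions by a Fourier projection plus a term of low rank. That result concerns the span, whereas $\kappa_N$ depends on the individual eigenfunctions. We know of no earlier subset of $[-1,1]$, of measure bounded below, with $\kappa_N=c^{o(1)}$ in our range of $N$.

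In §2 we derive the required estimates on PSWF by classical Sonin and Liouville arguments, and §3 contains the lower bound. The main new tool is built in §4: a trigonometric polynomial whose Toeplitz operator has only flat approximate eigenfunctions. This contrasts with the multifractal eigenvectors reported for random Toeplitz matrices [2]. In §5 that polynomial is encoded in the positions and lengths of the holes.

## 2 Doubly orthogonal sequences and amplitude estimates on PSWF

### 2.1 The concentration operator of a set

Throughout, $c$ exceeds a sufficiently large absolute constant. The letter $C$ and the symbol $\asymp$ refer to absolute constants. We write $\hat F(\xi)=\int F(x)e^{-i\xi x}dx$.

Let $\mathcal P$ project $L^2(\mathbb R)$ onto the space $PW$ of functions with spectrum in $[-c,c]$. For $f\in PW$,

$$\|f\|_\infty^2\le\tfrac c\pi\|f\|_2^2,\qquad \|f'\|_\infty\le c\|f\|_\infty. \tag{2}$$

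The $\varphi_k^A$ are real orthonormal eigenfunctions of $\mathbf 1_A\mathcal P\mathbf 1_A$, with eigenvalues $\lambda_0^A\ge\lambda_1^A\ge\dots>0$. If an eigenvalue is multiple, our statements hold for every choice of basis. The bandlimited extension $\mathcal P\varphi_k^A/\lambda_k^A$ has squared norm $1/\lambda_k^A$ on $\mathbb R$.

For $A=[-1,1]$ we drop the superscript and identify $\varphi_k$ with this extension. The following facts are classical [13,15]. The $\varphi_k$ are complete in $L^2(-1,1)$ and have parity $(-1)^k$. The $\lambda_k$ are simple and sum to $2c/\pi$. Moreover,

$$\mathcal D_c\varphi_k:=-\big((1-t^2)\varphi_k'\big)'+c^2t^2\varphi_k=\chi_k\varphi_k,\qquad \Big|\int_{-1}^1e^{ict}\varphi_k\,dt\Big|=\sqrt{\frac{2\pi\lambda_k}{c}}\,|\varphi_k(1)|, \tag{3}$$

where $\chi_k$ increases and $k(k+1)\le\chi_k\le k(k+1)+c^2$. Put

$$\tau_k=\frac{\sqrt{\chi_k}}c,\qquad y_k=c(1-\tau_k),\qquad \nu_k=\frac1{\lambda_k}-1=\int_{|t|>1}\varphi_k^2 .$$

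The value of the trace gives

$$k+1\le\tfrac{2c}\pi(1+\nu_k). \tag{4}$$

### 2.2 Liouville's variable

To $\tau\in[\frac12,1)$ we attach

$$y=c(1-\tau),\quad \sigma=\frac{(1+y)^{1/3}}c,\quad L=\log\frac{2c}{1+y},\quad p=1-t^2,\quad q=c^2(\tau^2-t^2).$$

For $|t|<\tau$ let

$$x(t)=\int_0^t\sqrt{q/p},\qquad D(t)=\tau-|t|,\qquad \ell(t)=D\sqrt{q/p}.$$

We have $q/p\asymp c^2D/(D+y/c)$ and $\sigma+y/c\asymp c^2\sigma^3$. Hence

$$\ell\le cD,\qquad \ell\asymp1\ \text{ if }D=\sigma,\qquad \ell\ge D/(C\sigma)\ \text{ if }D\ge\sigma. \tag{5}$$

The function $u=(pq)^{1/4}\varphi_k$ solves

$$u_{xx}+\Big(1+\frac{\Delta_k}q-V\Big)u=0,\qquad \Delta_k=\chi_k-c^2\tau^2,\qquad V=(pq)^{-1/4}\partial_x^2(pq)^{1/4}. \tag{6}$$

Fix $t_*\in(-\tau,\tau)$. On the complex disc $|t-t_*|\le D(t_*)/10$, each linear factor of $p$ and $q$ has relative variation at most $1/10$. Thus $|x'(t)/x'(t_*)-1|\le1/4$, so $x$ is univalent there and covers the disc of radius $\ell(t_*)/16$ about $x(t_*)$. By Cauchy's estimates, $q$ and $V$ are holomorphic functions of $x$ satisfying

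$$|q/q(t_*)-1|\le\tfrac14,\qquad |V|\le C\ell(t_*)^{-2}\qquad\text{for }|x-x(t_*)|\le\ell(t_*)/32. \tag{7}$$

### 2.3 Amplitudes and separation of eigenvalues

The weighted inequality in part (a) below goes back to [3]. We include its short proof.

**Lemma 1**

*(a) On $[-1,1]$, $|\varphi_k|\le C(k+c)$. If $\tau_k\ge1$, then $(1-t^2)\varphi_k^2\le1$ there and $\varphi_k(1)^2\ge\frac12$.*

*(b) If $\max(\tau_k,\frac12)\le\tau<1$, then $|\varphi_k|$ decreases on $[\tau,1]$, and on that interval*
$$|\varphi_k(t)|\le2|\varphi_k(\tau)|e^{-(t-\tau)/(5\sigma)},\qquad|\varphi_k(1)|\le2|\varphi_k(\tau)|e^{-y/10}.$$

*(c) If $\tau=\tau_k\in[\frac12,1)$, then $E_k:=c\tau\varphi_k(0)^2+\varphi_k'(0)^2/(c\tau)\asymp c/L$ and $|\varphi_k(1)|\ge c^{-C}e^{-6y}$. Furthermore,*
$$\varphi_k(t)^2\le\frac{Cc^{1/3}}{L(1-|t|)^{2/3}}\quad(|t|<1),\qquad \varphi_k(t)^2\le\frac C{\tau-|t|}\quad(|t|\le\tau-\sigma).$$

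**Proof:** Write $\varphi=\varphi_k$ and $q_k=\chi_k-c^2t^2$, and take $t\ge0$. Integrating (3) gives

$$p\varphi'(t)=\int_t^1q_k\varphi . \tag{8}$$

(a) By (8), $\max|\varphi'|\le(\chi_k+c^2)\max|\varphi|$ on $[-1,1]$. Together with the normalization, this gives the first claim. The function $Z=\varphi^2+p\varphi'^2/q_k$ satisfies

$$Z'=-(pq_k)'\varphi'^2/q_k^2,\qquad (pZ)'=p'\varphi^2-p^2q_k'\varphi'^2/q_k^2. \tag{9}$$

If $\tau_k\ge1$, then $Z$ increases on $[0,1]$ to $\varphi(1)^2$, so $\varphi(1)^2=\max\varphi^2\ge\frac12$. Also $(pZ)'\ge-2\varphi^2$, whence $pZ\le2\int_t^1\varphi^2\le1$.

(b) The regular solution does not vanish at $1$, so assume $\varphi(1)>0$. By (8), $\varphi$ is positive and decreasing on $[\tau,1]$. For $\tau\le t<t+2b\le1$, integrating (8) over $[t,t+b]$ yields

$$\varphi(t)\ge\Big(1+\frac{c^2b^2(t+b-\tau)}{2(1-t)}\Big)\varphi(t+2b).$$

The factor is at least $3/2$ when $b=\sigma$. The same is true when $b=1/c$ and $t\ge(1+\tau)/2$. Iteration gives both bounds.

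(c) Here $\Delta_k=0$. Let $t_0=\tau-\sigma$. By (5) and (7), the integral of $|V|\,dx$ over $0\le t\le t_0$ is at most $C\int_\sigma^\infty\sigma D^{-2}dD\le C$. Gronwall's lemma gives $u^2+u_x^2\asymp E_k$ on $[0,t_0]$. Since $cD\ge(c(1-t))^{1/3}/2$ there,

$$\varphi^2\le\frac{CE_k}{c\sqrt{(1-t)D}}\le\frac{CE_k}{(c(1-t))^{2/3}}\qquad(0\le t\le t_0). \tag{10}$$

At $t_0$ we have $|\varphi|+\sigma|\varphi'|\asymp a$, where $a^2=E_k/(c\sigma)^2\asymp E_k(c(1-t_0))^{-2/3}$.

The quantity $pq\varphi^2+(p\varphi')^2$ has derivative $(pq)'\varphi^2\le0$ on $[t_0,\tau]$. Hence $|\varphi'|\le Ca(1-t_0)/(\sigma(1-t))$ on this interval. Integrating and using the monotonicity in (b), we get on $[t_0,1)$

$$|\varphi|\le Ca\ \ \text{ if }1-t_0\ge2\sigma,\qquad |\varphi|\le Ca\Big(1+\log\frac{1-t_0}{1-t}\Big)\ \ \text{ otherwise}.$$

So the last bound of (10) holds on all of $[0,1)$. With the decay in (b), we also get $\int_{t_0}^1\varphi^2\le Ca^2\sigma\le CE_k/c$. The first bound of (10) now gives $1\le CE_kL/c$.

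Conversely, where $D$ exceeds a large multiple of $\sigma$, (5)–(7) show that $u$ is close to a sinusoid on each $x$-interval of length $2\pi$. On such an interval $\int u^2dx\ge E_k/C$ and $q$ varies by a bounded factor. Since $\varphi^2dt=u^2dx/q$,

$$1\ge\frac{E_k}{Cc}\int_{C\sigma}^{1/2}\frac{dD}{\sqrt{D(D+y/c)}}\ge\frac{E_kL}{Cc}.$$

This proves $E_k\asymp c/L$ and both amplitude bounds.

Finally, $|q|\le Q:=2c^2(1-t_0)$ on $[t_0,1]$, and $c(1-t_0)\le2y+1$. Iterating (8) gives, on this interval,

$$|\varphi(t)|\le|\varphi(1)|\sum_{j\ge0}\frac{(Q(1-t))^j}{j!^2}\le Ce^{6y}|\varphi(1)|.$$

By (8), $|\varphi'|$ is at most $Q$ times the last bound. Therefore $c^{-C}\le a\le c^Ce^{6y}|\varphi(1)|$. □

**Lemma 2** *Let $0<y\le c/2$ and $L=\log(2c/(1+y))$.*

*(a) For every $k$, $\nu_{k+1}\ge(1+\frac1{Cc})\nu_k$.*

*(b) If $y_k\ge y$, then $\nu_k\le Cc^2e^{-y/5}$. If $y_k\le y$, then $\nu_k\ge c^{-C}e^{-18y}$.*

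*(c) If $y\le y_{k+1}<y_k\le c/2$, then $\chi_{k+1}-\chi_k\ge c/(CL)$.*

**Proof:** Suppose first that $\tau_k<1$. By (9), $Z\le\varphi_k(1)^2$ on $[1,\infty)$. The function $w=\sqrt{t^2-1}\,\varphi_k$ solves $w''+\Omega w=0$, where $\Omega=q_k/p+p^{-2}$ decreases to $c^2$. So $\Omega w^2+w'^2$ decreases, and comparison with $t=2$ gives $w^2\le C\varphi_k(1)^2$ for $t\ge2$. Consequently

$$\nu_k\le C\varphi_k(1)^2\qquad(\tau_k<1). \tag{11}$$

With Lemma 1(a), it follows that $1-\lambda_k\le C\varphi_k(1)^2$ for every $k$.

The commutator of multiplication by $t$ with the concentration operator has kernel $\sin(c(t-t'))/\pi$. By parity and (3),

$$(\lambda_k-\lambda_{k+1})\Big|\int_{-1}^1t\varphi_k\varphi_{k+1}\Big|=\frac2c\sqrt{\lambda_k\lambda_{k+1}}\,|\varphi_k(1)\varphi_{k+1}(1)|.$$

The integral has modulus at most $1$. Hence $\sqrt{\nu_{k+1}/\nu_k}-\sqrt{\nu_k/\nu_{k+1}}\ge1/(Cc)$, which proves (a).

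The first part of (b) follows from (11) and Lemma 1(a,b). For the second, assume $\nu_k\le1$. Then $|\varphi_k'|\le c^{3/2}$ on $\mathbb R$ by (2), so $\nu_k\ge|\varphi_k(1)|^3/(Cc^{3/2})$. Now apply Lemma 1(a,c).

For (c), Green's formula on $[0,1]$ bounds the Wronskian of $\varphi_k,\varphi_{k+1}$ at $0$ by $\chi_{k+1}-\chi_k$. By parity, its modulus is comparable to $\sqrt{E_kE_{k+1}}\ge c/(CL)$. □

## 3 Turning points and a lower bound for every preconditioner

A deletion of measure $e^{-r}$ is too small to disturb the PSWF whose turning points lie within a small multiple of $r/c$ of the endpoints.

**Theorem 3** *Let $c$ be large, $1\le r\le c/100$ and $N\ge2c/\pi$. Every measurable $A\subset[-1,1]$ with $|[-1,1]\setminus A|\le e^{-r}$ satisfies*
$$\kappa_N(A)\ge\frac{r^{1/3}}{C\log(c/r)}.$$

**Proof:** Since $\kappa_N\ge1$, we may assume $r\ge\log^2c$. Put $R=r/300$ and consider the indices with $R\le y_k\le4R$.

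By Lemma 2(b), they satisfy $\nu_k\le c^{-2}$, so $k<N$ by (4). By Lemma 2(a,b), each such $\lambda_k$ is at distance at least $c^{-C}e^{-r/4}$ from the rest of the spectrum. The concentration operators of $A$ and $[-1,1]$ differ by at most $2\sqrt c\,e^{-r/2}$ in Hilbert–Schmidt norm. Hence, with suitable signs and $\varphi_k^A$ extended by zero,

$$\|\varphi_k^A-\varphi_k\|_{L^2(-1,1)}\le c^Ce^{-r/4}\le c^{-2}. \tag{12}$$

The interval $[1-3R/c,1-2R/c]$ contains $\lfloor R^{2/3}\rfloor$ disjoint open intervals $I$ of length $R^{1/3}/c$. Let $t_I$ be the center of one of them. Let $f$ be a fixed smooth bump, rescaled to $I$ and normalized in $L^2$. As $1-t^2\le6R/c$ on $I$,

$$\|(\mathcal D_c-c^2t_I^2)f\|_2\le CcR^{1/3}.$$

Thus at least three quarters of the energy of $f$ lie on the set $S$ of indices with $|\chi_k-c^2t_I^2|\le2CcR^{1/3}$. These indices satisfy $R\le y_k\le4R$. Lemma 2(c) gives $\#S\le CR^{1/3}\log(c/r)$. By (12) and the Cauchy–Schwarz inequality,

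$$\frac12\le\sum_{k\in S}\langle f,\varphi_k^A\rangle^2\le CR^{1/3}\log(c/r)\int_{I\cap A}\max_{k<N}(\varphi_k^A)^2 .$$

Summing over $I$ finishes the proof. □

## 4 Toeplitz matrices with flat approximate eigenfunctions

From now on, $M$ is the least odd integer with $M\ge e^{\sqrt{\log c}}$, and

$$d=\lceil\sqrt{\log c}\,\rceil,\qquad n=M^d,\qquad g=e^{-M^3},\qquad\gamma=\frac{g^2}{100n^2}.$$

For large $c$ we have $n\ge c$, $2^d\le M$ and $2\sqrt n\,\gamma^{-d-1}\le e^{M^4}$.

### 4.1 One scale

The first matrix becomes nearly antidiagonal after a diagonal scaling. We use the perturbation argument for scaled diagonally dominant matrices (compare [1]).

**Lemma 4** *There is a real symmetric $M\times M$ Toeplitz matrix $T=(T_{j-l})$, with $\sum_{|j|<M}|T_j|=1$ and $T_j=0$ for odd $j$, whose eigenvalues $\theta_\alpha$ are $g$-separated and whose real unit eigenvectors satisfy $\|e_\alpha\|_1\le2$.*

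**Proof:** Use the indices $|j|\le(M-1)/2$ and let $\beta=1/(10M)$. Let $T^0$ have entries $\beta^{-(j-l)^2/4}$ when $j-l$ is even, and $0$ otherwise. Put $\Lambda=\mathrm{diag}(\delta_j)$ with $\delta_j=\beta^{-j^2/2}$.

The nonzero entries of $\Lambda^{-1}T^0\Lambda^{-1}$ are $\beta^{(j+l)^2/4}$. So this matrix differs from the reflection $j\mapsto-j$ by at most $3\beta$ in norm. Both $T^0$ and $\Lambda$ commute with the reflection. In the natural orthonormal bases of even and odd vectors, respectively, we get

$$\pm T^0=\Lambda(I+E_\pm)\Lambda,\qquad\|E_\pm\|\le3\beta .$$

By the min–max principle, the eigenvalues of these positive blocks equal $\delta_j^2$ up to factors between $1-3\beta$ and $1+3\beta$. Here $j\ge0$ in the even block and $j\ge1$ in the odd block. The eigenvalues of $T^0$ are therefore $1$-separated.

Let $z$ be a unit eigenvector of one block, with eigenvalue $\lambda$ near $\delta_j^2$. Then

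$$(1-3\beta)\|\Lambda z\|_2^2\le\lambda,\qquad(\lambda-\delta_l^2)z_l=\delta_l(E_\pm\Lambda z)_l .$$

For $l\ne j$ we have $|\lambda-\delta_l^2|\ge\delta_l\sqrt\lambda$. Thus $\sum_{l\ne j}|z_l|\le4\beta\sqrt M<\frac14$, and in the original coordinates $\|z\|_1\le\frac54\sqrt2<2$.

It remains to divide $T^0$ by the sum of the values on its diagonals, which is at most $e^{M^3}$. □

### 4.2 Several scales

Define $h_0=0$ and

$$h_i(\omega)=h_{i-1}(M\omega)+\gamma^i\sum_{|j|<M}T_je^{\mathrm ij\omega}\qquad(1\le i\le d).$$

Let $H_i$ be the $M^i\times M^i$ Toeplitz matrix with symbol $h_i$. For a word $a=\alpha_1\dots\alpha_i$, put $e_a=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_i}$.

**Lemma 5** *The eigenvalues $\mu_a$ and unit eigenvectors $\psi_a$ of $H_i$ can be indexed by the words of length $i$, so that the $\mu_a$ are $\frac12g\gamma^i$-separated and $\|\psi_a-e_a\|_2\le16i\gamma/g^2$.*

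**Proof:** The case $i=0$ is trivial. Write $H_i=H_{i-1}\otimes I_M+\gamma^iG$, where $\|G\|\le1$. The matrix $G$ is block tridiagonal:

$$G=I\otimes T+S\otimes T'+S^*\otimes T'^*,$$

with $S$ the shift and $T'$ an $M\times M$ matrix.

Only the even diagonals of $H_{i-1}$ are nonzero, and its spectrum is simple by induction. Each $\psi_a$ is therefore supported on indices of one parity, so $\langle S\psi_a,\psi_a\rangle=0$. Hence the compression of $G$ to $\psi_a\otimes\mathbb C^M$ is exactly $T$.

For $z=\psi_a\otimes e_\alpha$, it follows that $Gz=\theta_\alpha z+z'$, where $z'\perp\psi_a\otimes\mathbb C^M$ and $\|z'\|_2\le1$. Set

$$\tilde z=z-\gamma^i(H_{i-1}\otimes I_M-\mu_a)^{-1}z',$$

with the inverse taken on that orthogonal complement. Then $\|\tilde z\|_2\ge1$, $\|\tilde z-z\|_2\le2\gamma/g$, and

$$\|(H_i-\mu_a-\gamma^i\theta_\alpha)\tilde z\|_2=\gamma^i\|(G-\theta_\alpha)(\tilde z-z)\|_2\le4\gamma^{i+1}/g\le g\gamma^i/4 .$$

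The $M^i$ numbers $\mu_a+\gamma^i\theta_\alpha$ are $g\gamma^i$-separated. Each is within $g\gamma^i/4$ of an eigenvalue $\mu_{a\alpha}$, and these exhaust the spectrum.

The same residual bound places $\tilde z$ within $6\gamma/g^2$ of the corresponding eigenline. For a suitable sign, $\|\psi_{a\alpha}-z\|_2\le16\gamma/g^2$. □

### 4.3 A uniform bound which tolerates a blurred band edge

In the application, the eigenvalue equation will be known only away from the edges of the band. The next lemma allows for this.

**Lemma 6** *The real trigonometric polynomial $h(x)=h_d(2x/n)$ satisfies $|h|\le\frac18$. For all $F\in C_c^\infty(\mathbb R)$, $\mu\in\mathbb R$ and $1/c\le\eta\le\frac12$,*

$$\|F\|_\infty\le CM^2\sqrt\eta\,\|F\|_2+e^{M^4}\Big(\int_{|\xi|\ge1+\eta}|\hat F|+\int_{|\xi|\le1-\eta}\big|\widehat{(h-\mu)F}\big|\Big).$$

**Proof:** The coefficients of $h_d$ have $\ell^1$ norm at most $2\gamma\le\frac18$. Let $\mathcal H$ be convolution by these coefficients on $\mathbb Z$. We claim that, for every integer $b\ge1$ and $z\in\ell^1(\mathbb Z)$,

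$$\|z\|_1\le CM^2\sqrt b\,\|z\|_2+e^{M^4}\Big(\sum_{j\notin[-b,n-1+b]}|z_j|+\sum_{j\in[b,n-1-b]}|((\mathcal H-\mu)z)_j|\Big). \tag{13}$$

Suppose first that $z$ is supported in $[-b,n-1+b]$ and $\|z\|_2=1$. The two margins outside $[0,n-1]$ contribute at most $\sqrt{2b}$ to $\|z\|_1$. If the last sum in (13) exceeds $\gamma^{d+1}$, the trivial bound $\sqrt n$ on the central part proves (13), even with $e^{M^4}/2$ in place of $e^{M^4}$. So assume that this sum is at most $\gamma^{d+1}$.

Let $n_i=M^{d-i}$. For each $i$, expand the central part of $z$ as

$$\sum_{|a|=i}e_a\otimes z_a,\qquad z_a\in\mathbb C^{n_i},\quad\|z_a\|_2\le1 .$$

Let $\mathcal H_i$ be convolution by the coefficients of $h_i(n_i\omega)$. Its compression to $[0,n-1]$ is $H_i\otimes I_{n_i}$, and $\|\mathcal H-\mathcal H_i\|\le2\gamma^{i+1}$.

Take a unit vector $w\in\mathbb C^{n_i}$ whose first $b$ and last $b$ entries vanish. Extend $\Psi=\psi_a\otimes w$ by zero; it is supported in $[b,n-1-b]$. Since $\mathcal H_i$ preserves residues modulo $n_i$, the sequence $\mathcal H_i\Psi$ vanishes on both margins. It therefore equals $\mu_a\Psi$ on the whole support of $z$, and

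$$|\mu_a-\mu|\,|\langle z,\Psi\rangle|\le\gamma^{d+1}+2\gamma^{i+1}\le3\gamma^{i+1}.$$

By Lemma 5, all words of length $i$, with at most one exception, satisfy $|\mu_a-\mu|\ge g\gamma^i/4$. For these words,

$$|\langle z_a,w\rangle|\le12\gamma/g+16d\gamma/g^2\le1/n .$$

As $w$ is arbitrary, $\|z_a\|_1\le\sqrt{2b}+1$. This also holds, trivially, if $n_i\le2b$.

Put $X_i=\max_{|a|=i}\|z_a\|_1$. From $z_a=\sum_\alpha e_\alpha\otimes z_{a\alpha}$ and Lemma 4,

$$X_i\le2X_{i+1}+2M(\sqrt{2b}+1),\qquad X_d\le1.$$

Hence $X_0\le C2^dM\sqrt b\le CM^2\sqrt b$. This proves (13), with $e^{M^4}/2$, for such $z$. For a general $z$, apply this to its restriction to $[-b,n-1+b]$. The restriction changes the last sum by at most the first sum, so (13) follows.

Finally take $b=\lceil n\eta/2\rceil$ and $z_j=\hat F(-1+\xi_0+2j/n)$, and integrate (13) over $0\le\xi_0<2/n$. We have $\int\|z\|_2\,d\xi_0\le\sqrt{2/n}\,\|\hat F\|_2$ and $b/n\le2\eta$. The inequality $\|F\|_\infty\le\|\hat F\|_1$ concludes the proof. □

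## 5 Perforating the interval gives nearly optimal sparse recovery

### 5.1 Choice of the holes

Let $\rho=M^5$ and suppose that $10\rho\le r\le c/100$. For $r\le a\le2r$ put

$$Y(a)=\max\big(\{1\}\cup\{y_k:\nu_k\ge e^{-a}\}\big).$$

This function is nondecreasing, and $Y(2r)\le11r$ by Lemma 2(b). Among $\lfloor r/(2\rho)\rfloor$ consecutive subintervals of $[r,2r]$ of length $2\rho$, one has increment at most $44\rho$. Call its midpoint $r'$, and set

$$\varepsilon=e^{-r'},\qquad y=Y(r'+\rho)\in[1,11r],\qquad\tau=1-y/c.$$

The $y_k$ decrease and the $\nu_k$ increase. Also, $\nu_k<e^{-r}$ implies $y_k>1$, by Lemma 2(b). Consequently

$$\nu_k\ge e^{-\rho}\varepsilon\ \Rightarrow\ y_k\le y,\qquad\qquad\nu_k<e^{\rho}\varepsilon\ \Rightarrow\ y_k\ge y-44\rho. \tag{14}$$

From now on the notation of §2.2 refers to this $\tau$. Define

$$v(t)=\tfrac14+h(x(t))\quad(|t|<\tau),\qquad v(t)=\tfrac14\quad(\tau\le|t|\le1).$$

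Then $\frac18\le v\le\frac12$. Take the Gauss rule for the weight $v$, with $J=\lceil4c\rceil$ nodes $t_i$ and weights $\omega_i>0$. By the Chebyshev–Markov–Stieltjes separation theorem [16, Theorem 3.41.1], $[-1,1]$ splits into consecutive intervals $I_i\ni t_i$ with $\int_{I_i}v=\omega_i$.

In each $I_i$ choose an interval of length $\varepsilon\omega_i$ containing $t_i$. Let $B$ be their union, and put

$$A=[-1,1]\setminus B,\qquad|B|\le\varepsilon\le e^{-r}.$$

Let $G$ be a product of two functions of $PW$, each of squared norm at most $2$. By (2), $|G^{(j)}|\le c(2c)^j$. Replacing $G$ on each hole by its value at the node, and then applying Taylor's formula of order $2J$, gives

$$\Big|\frac1\varepsilon\int_BG-\int_{-1}^1vG\Big|\le2c^2\varepsilon+\frac{2c(2c)^{2J}}{(2J)!}\le e^{-\rho}. \tag{15}$$

### 5.2 From prolate indices to local frequencies

The next lemma says that cutting a PSWF expansion at $\tau_k=\tau$ amounts locally to cutting at frequency $1$ in the variable $x$.

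Fix $|t_*|<\tau$ with $\ell=\ell(t_*)\ge2\rho^2$, and put $\eta=\rho^2/\ell\in[1/c,\frac12]$. Convolving normalized indicator functions gives the standard cutoff [11, Theorem 1.4.2]: a smooth $\zeta$, supported in $|x-x(t_*)|\le\ell/64$, such that

$$0\le\zeta\le1,\qquad\zeta(x(t_*))=1,\qquad|\zeta^{(j)}|\le(C\rho/\ell)^j\quad(j\le2\rho).$$

Write $Uf=\zeta\,(pq)^{1/4}f$, regarded as a function of $x$. By (7),

$$\|Uf\|_{L^2(dx)}^2\le Cq(t_*)\|f\|_{L^2(-1,1)}^2. \tag{16}$$

**Lemma 7** *The bound*
$$|\widehat{U\varphi_k}(\xi)|\le c^Ce^{-\rho}(1+|\xi|)^{-2}(1+k)^{-2}$$
*holds in each of the following cases:*

*(i) $y_k\ge y-44\rho$ and $|\xi|\ge1+\eta$;*

*(ii) $y_k\le y$ and $|\xi|\le1-\eta$.*

**Proof:** Let $Q=1+\Delta_k/q-V-\xi^2$, and let $Q_0$ be the minimum of $|Q|$ on the disc in (7).

In case (i), $\Delta_k\le C\rho c$ and $q(t_*)\ge c\ell/2$. Thus $\operatorname{Re}Q\le1-\xi^2+C\rho/\ell$, which gives $Q_0\ge\eta\xi^2/2$. In case (ii), $\Delta_k\ge0$, and taking real parts gives $Q_0\ge\eta/2+\Delta_k/(Cc^2)$.

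With $u=(pq)^{1/4}\varphi_k$, equation (6) implies, for smooth $G$ supported in $\operatorname{supp}\zeta$,

$$\int ue^{-i\xi x}G\,dx=-\int ue^{-i\xi x}(\partial_x^2-2i\xi\partial_x)(G/Q)\,dx .$$

We apply this identity $\rho$ times, starting from $G=\zeta$. Let $\omega=C\rho/\ell$ with $C$ large, and put $\|G\|_{(j)}=\max_{l\le j}\omega^{-l}\|G^{(l)}\|_\infty$. Then $\|\zeta\|_{(2\rho)}\le1$.

Cauchy's estimates give $|(1/Q)^{(l)}|\le l!\,(64/\ell)^l/Q_0$ on $\operatorname{supp}\zeta$. By Leibniz's rule, $\|G/Q\|_{(j)}\le2\|G\|_{(j)}/Q_0$ for $j\le2\rho$. So each step uses two derivatives and multiplies the norm by at most $C\omega(1+|\xi|)/Q_0$. This factor is bounded by

$$\frac C{\rho|\xi|}\ \text{ in case (i)},\qquad\frac C{\rho(1+\Delta_k/c^2)}\ \text{ in case (ii)}.$$

Finally, $\int_{\operatorname{supp}\zeta}|u|\,dx\le c^C$. In case (i) we have $k\le2c$, and in case (ii) we have $1+\Delta_k/c^2\ge(1+k)^2/(4c^2)$. The stated bound follows. □

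### 5.3 Uniform bound for the Slepian functions of the perforated set

**Theorem 8** *Let $c$ be large and $1\le r\le c/100$. One can delete from $[-1,1]$ a family of $\lceil4c\rceil$ intervals, of total length at most $e^{-r}$, so that the remaining set $A$ satisfies*

$$\kappa_N(A)\le\frac{Cr^{1/3}}{\log(c/r)}+e^{C\sqrt{\log c}}\qquad\text{for all }N\le c^2 .$$

*If $r\le e^{\sqrt{\log c}}$, the same set also satisfies*

$$(1-t^2+c^{-4})\,\varphi_k^A(t)^2\le e^{C\sqrt{\log c}}\qquad(t\in A,\ k<c^2). \tag{17}$$

**Proof:** Since $\rho\le e^{C\sqrt{\log c}}$, we may replace $r$ by $\max(r,10\rho)$ and take the set of §5.1. Let $f$ be the bandlimited extension of one of its Slepian functions of index less than $c^2$, with eigenvalue $\lambda$. We show that, on $(-1,1)$, $|f|\le Cc^2$ and

$$f(t)^2\le\frac{Cc^{1/3}\,\mathbf 1_{\{1-|t|\le4y/c\}}}{L(1-|t|)^{2/3}}+\frac C{1-|t|+c^{-4}}+\frac{\rho^7}{\big|\tau-|t|\big|+\sigma}. \tag{18}$$

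Put $\nu=1/\lambda-1$, $f_k=\int_{-1}^1f\varphi_k$ and $b_k=\int_Bf\varphi_k$. The equation $\mathcal P(\mathbf 1_Af)=\lambda f$ reads $\lambda_k(f_k-b_k)=\lambda f_k$. With $\|f\|_*=\max_{[-1,1]}|f|$, this gives

$$(\nu-\nu_k)f_k=(1+\nu)b_k,\qquad|b_k|\le C\varepsilon(k+c)\|f\|_* . \tag{19}$$

*First case: $\nu\ge c^{10}\varepsilon$.* We show that $f$ is close to a single PSWF.

Let $N'=\lceil c^2\rceil$. By Lemma 1(a), every $G$ in the span of $\varphi_0,\dots,\varphi_{N'}$ satisfies $\int_BG^2\le C\varepsilon c^6\int_{-1}^1G^2$. The min–max principle gives $\lambda\ge\lambda_{N'}/2$. As $\nu_{N'}\ge1$ by (4), we get $\nu\le3\nu_{N'}$.

By Lemma 2(a), we have $|\nu-\nu_k|\ge\max(\nu,\nu_k)/(Cc)$ for all $k$, with at most one exception $k_0$. Such an exception satisfies $\nu/2\le\nu_{k_0}\le2\nu$, and hence $k_0\le Cc^2$. By (19) and the geometric growth of $\nu_k$,

$$\sum_{k\ne k_0}|f_k|\,\|\varphi_k\|_*\le Cc\,\varepsilon\,\frac{1+\nu}\nu\,\|f\|_*\sum_k(k+c)^2\min\Big(1,\frac\nu{\nu_k}\Big)\le Cc^{-3}\|f\|_* .$$

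Since $f\ne0$, the exceptional index exists. We have $|f_{k_0}-b_{k_0}|\le1$, because $f$ is normalized on $A$. It follows that $\|f\|_*\le Cc^2$ and $|f|\le2|\varphi_{k_0}|+1$.

By (14), $y_{k_0}\le y$. If $\tau_{k_0}\ge1$, Lemma 1(a) bounds $f^2$ by the second term of (18). Otherwise use Lemma 1(c): its first amplitude bound applies where $1-|t|\le4y/c$, and its second elsewhere. This proves (18) in the first case.

*Second case: $\nu<c^{10}\varepsilon$.* Now $\|f\|_{L^2(\mathbb R)}^2\le2$, so $f^2\le c$ by (2). Let

$$f^\flat=\sum_{\nu_k<e^\rho\varepsilon}f_k\varphi_k,\qquad\mu=\frac\nu{\varepsilon(1+\nu)}\le c^{10}.$$

By (4), the sum has at most $c$ terms. By (19) and Lemma 2(a),

$$\|f-f^\flat\|_*\le c^Ce^{-\rho}. \tag{20}$$

If $\nu_k<e^{-\rho}\varepsilon$, then (19) gives $|b_k/\varepsilon-\mu f_k|\le2e^{-\rho}$. With (15), this yields $|\langle(v-\mu)f,\varphi_k\rangle|\le3e^{-\rho}$. Using (14) and (20), we obtain in $L^2(-1,1)$

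$$(v-\mu)f^\flat=f^\sharp+R,\qquad\|f^\sharp\|_2\le c^C,\qquad\|R\|_2\le c^Ce^{-\rho},$$

where $f^\sharp$ involves only indices with $y_k\le y$. By (14), $f^\flat$ involves only indices with $y_k\ge y-44\rho$.

Let $W=\rho^3\sigma$, and suppose first that $|t_*|\le\tau-W$. Then $\ell(t_*)\ge2\rho^2$ by (5). The function $F=Uf^\flat$ satisfies

$$(h+\tfrac14-\mu)F=Uf^\sharp+UR .$$

Apply Lemma 6 with $\mu-\frac14$ in place of $\mu$. By Lemma 7 and (16), both integrals there are at most $c^Ce^{-\rho}$. This remains negligible after multiplication by $e^{M^4}$, because $\rho=M^5$. Evaluating $F$ at $x(t_*)$ and using (16) and (20), we find

$$f(t_*)^2\le CM^4\eta\sqrt{\frac{q(t_*)}{p(t_*)}}+1=\frac{CM^4\rho^2}{\tau-|t_*|}+1 .$$

This is bounded by the last term of (18).

It remains to treat $|t|\ge\tau-W$. If $y\le\rho^6$, then $|\tau-|t||+\sigma\le C\rho^6/c$ in this region, and $f^2\le c$ suffices.

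If $y>\rho^6$, then $W\le2y/(c\rho)$. The parameters $y$ and $\sigma$ thus change by bounded factors when $\tau$ moves by at most $2W$. Every term of $f^\flat$ has $\tau_k\le\tau+W$. Apply Lemma 1(b) at $\tau+W$ and at $\tau-2W$:

- For $|t|\ge\tau+2W$, the whole sum $f^\flat$ is $O(c^Ce^{-\rho})$.
- For $|t|\ge\tau-W$, the terms with $\tau_k\le\tau-2W$ contribute $O(c^Ce^{-\rho})$.

By Lemma 2(c), at most $CcW\log c$ terms remain. On $\tau-W\le|t|\le\tau+2W$, each satisfies $\varphi_k^2\le C/(c\sigma^2)$, by Lemma 1(c). The Cauchy–Schwarz inequality gives

$$f^2\le\frac{CW\log c}{\sigma^2}=\frac{C\rho^6\log c}W$$

on that region. This completes the proof of (18).

Integrating (18) gives $\kappa_N(A)\le Cy^{1/3}/L+C\rho^7\log c$. Since $y\le11r$ and $L\ge\log(c/r)/C$, the first assertion follows.

If the original $r$ is at most $e^{\sqrt{\log c}}$, then $y\le110\rho$. The right side of (18) is then at most $C\rho^8/(1-|t|)$. Together with $f^2\le Cc^4$, this gives (17). □

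### 5.4 Restricted isometry and exact recovery

We use two published results.

- Let $N$ functions be orthonormal for a probability measure and bounded by $K$. If $m\ge CK^2s\log^4N$, their matrix of $m$ independent samples, divided by $\sqrt m$, has restricted isometry constant $\delta_{2s}\le0.4$ with probability at least $1-N^{-\log^3N}$ [8, Theorem 12.31].
- Any matrix with $\delta_{2s}\le0.4<\sqrt2-1$ satisfies the recovery estimate (21) below [6].

**Corollary 9** *Let $c$ be large, $2c/\pi\le N\le c^2$ and $1\le s\le N/2$. Let $A$ be the set of Theorem 8 for $r=e^{\sqrt{\log c}}$. Draw*
$$m\ge s\,e^{C\sqrt{\log c}}$$
*independent points $t_i\in A$ with density $\varrho$ proportional to $(1-t^2+c^{-4})^{-1}$, and put $\Psi_{ik}=\varphi_k^A(t_i)/\sqrt{m\varrho(t_i)}$ for $k<N$.*

*With probability at least $1-N^{-\log^3N}$, the following holds for all $z\in\mathbb R^N$ and all data $w$ with $\|w-\Psi z\|_2\le\delta$. Every minimizer $z^*$ of the $\ell^1$ norm subject to $\|\Psi z^*-w\|_2\le\delta$ satisfies*

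$$\|z-z^*\|_2\le\frac C{\sqrt s}\min_{\|z'\|_0\le s}\|z-z'\|_1+C\delta. \tag{21}$$

*In particular, every $s$-sparse vector is recovered exactly from noiseless data.*

**Proof:** The functions $\varphi_k^A/\sqrt\varrho$ are orthonormal for $\varrho\,dt$. Since $\int_A(1-t^2+c^{-4})^{-1}dt\le C\log c$, (17) bounds their squares by $e^{C\sqrt{\log c}}$. The factor $\log^4N$ is absorbed by enlarging $C$. □

Distinguishing all $s$-sparse vectors requires $2s$ linear measurements. The corollary is therefore optimal up to a factor $c^{o(1)}$ at every sparsity level.

**Remark 1** The holes barely move the eigenvalues. Indeed $\mathcal P\mathbf 1_B\mathcal P$ has trace $c|B|/\pi$, so $0\le\lambda_k-\lambda_k^A\le ce^{-r}/\pi$. Their role is to select a different doubly orthogonal basis among the functions concentrated almost entirely in $[-1,1]$. An expansion which is sparse in the classical PSWF need not be sparse in this basis.

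## 6 Conclusion and outlook

For $2c/\pi\le N\le c^2$, estimate (1) determines how far the uniform bounds of [9] can be improved by preconditioning and by deleting a small set. The two sides agree up to constants once $r\ge e^{C'\sqrt{\log c}}$, for a suitable absolute constant $C'$. They agree up to a factor $c^{o(1)}$ throughout $1\le r\le c/100$.

The lower bound concerns the constant $K$ in the sampling theorem; it is not itself a lower bound on the number of samples. The construction is asymptotic, and its holes are far too small to be resolved in ordinary floating point arithmetic.

We do not know whether the term $e^{C\sqrt{\log c}}$ can be replaced by a power of $\log c$. It comes from balancing a constant loss at each of the $d$ scales against a loss of a power of $M$, under the constraint $M^d\ge c$.
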